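# Refinement via Reduction in MIN/MAX Rule Bases: A Classification of Inference Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling and Valtorta exhibited a family of inference trees on which strength refinement is NP-hard, but becomes polynomial once the tree is *reduced* to a flat rule base. We determine the families on which reduction helps in this way. The setting is theirs: MIN and MAX combination, one output, and strengths in {0,1}. Let $N$ be the size of a tree, $M$ the number of rules in its reduction, and $\beta$ the vertex cover number of a graph recording which rules are used together. Assuming a nonuniform form of the Exponential Time Hypothesis, we prove two criteria for every class of trees. Deep refinement is polynomial if and only if $\beta=O(\log N)$. Refinement of the reduced rule base is polynomial if and only if $M=N^{O(1)}$, even for algorithms that never build the reduction. The second criterion also holds for acyclic rule bases in which each rule has an input of its own. For hereditary classes of trees we obtain P versus NP-complete dichotomies without any hypothesis. Finally, we extend the polynomial side to deep strengths in [0,1], by allowing several copies of a flat rule with weights on their conditions.

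**Key Words:** Rule base refinement, reduction, inference trees, rule deletion, complexity dichotomy.

## 1 Introduction

A rule base seldom handles every case correctly when it is first written, and repairing it by hand is slow. One would like a program to make the repair from cases whose answers are known. In *strength refinement*, the program keeps the rules and changes only their strengths. When strengths are 0 or 1, it chooses which rules to delete.

This problem is NP-hard even on very shallow trees [Valtorta, 1991]. One response, due to [Ginsberg, 1988], is to eliminate the intermediate propositions first and then refine the resulting flat rule base. The main conclusion of [Ling and Valtorta, 1995] is that this can turn a hard problem into an easy one. On a tree with $n$ inputs and two intermediate propositions, deep refinement is NP-hard, whereas reduction followed by refinement against $q$ cases takes time $O(n^2q)$. Their method stays polynomial for any fixed number of intermediate propositions.

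That result leaves two questions. On which shapes of rule base is reduction needed, and on which does it succeed? Counting flat rules does not by itself answer the second question. A solution needs at most $q$ flat rules, so an algorithm working on the deep rule base might find them even when the reduction is exponentially large.

We answer both questions for trees with MIN/MAX combination and 0/1 strengths, with no bound on the depth or on the number of intermediate propositions. Under a nonuniform Exponential Time Hypothesis, each problem has a necessary and sufficient condition for polynomial solvability on an arbitrary class of trees (Theorem 6.1). The condition for the reduced problem extends to the *transparent* rule bases defined below, in which intermediate propositions may be shared. For hereditary classes of trees, each problem is unconditionally either polynomial or NP-complete (Theorem 6.2). Three families account for all the hardness. Reduction cures two of them, including the family of Ling and Valtorta, and fails on the third.

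Section 2 fixes the model, and Section 3 introduces the parameters. Sections 4 and 5 treat deep and reduced rule bases, and Section 6 derives the classification. Section 7 deals with real strengths. Sections 8 and 9 contain related work and conclusions. The two longest proofs are in the Appendix.

## 2 The Model of the Rule Bases

### 2.1 Rules, Derivations and Reduction

A rule has the form

IF $P_1,\dots,P_k$ THEN $F$ WITH STRENGTH $r$,

with $k\ge1$ *conditions* $P_i$ and *consequence* $F$. Input propositions receive values in $[0,1]$. The value of a rule is $r$ times the minimum value of its conditions. The value of a non-input proposition is the maximum value of its rules, of which there is at least one.

Rule bases are acyclic and have one output $x$, and every rule can be reached from $x$ by backward chaining. The *size* $N$ is the number of occurrences of propositions in rules. Until Section 7, strengths are 0 or 1, and a rule is accordingly *deleted* or *kept*. Logarithms have base 2.

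**Definitions.** A *derivation* is a set of rules obtained as follows. Initially $x$ is reached. For each non-input proposition that is reached, choose one of its rules, whose conditions are then reached. The derivation *needs* the propositions reached, and $I(\pi)$ denotes the set of inputs needed by $\pi$. A derivation *survives* if all its rules are kept. The *reduced rule base* has one rule IF $I(\pi)$ THEN $x$ for each derivation $\pi$. The number of derivations is $M$, so $M\le2^N$.

For trees this is the reduction of Ling and Valtorta. For other rule bases, plain substitution also produces rules that resolve one proposition in several ways. Each of those is subsumed by a rule above, and we omit them.

**Lemma 2.1** *The output is the maximum, over surviving derivations $\pi$, of the least value in $I(\pi)$. It is 0 if no derivation survives.*

**Proof:** By monotonicity, the output is at least this maximum. If the output is positive, choose at each proposition a rule attaining its value. The resulting derivation survives and attains the output. □

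### 2.2 Trees and Transparent Rule Bases

A rule base is a *tree* if each proposition other than $x$ occurs as a condition exactly once. We place $x$ at the top, each rule beneath its consequence, and each condition beneath its rule.

A rule base is *transparent* if each rule $\rho$ has a set $W_\rho$ of inputs such that a derivation contains $\rho$ exactly when it needs a member of $W_\rho$. Every tree is transparent: take the inputs beneath $\rho$. So is every rule base in which each rule has an input condition that occurs in no other rule.

For a set $H$ of rules in a transparent rule base, let $e_H$ be the input vector that is 0 on $\bigcup_{\rho\in H}W_\rho$ and 1 elsewhere. On this vector,

$$\text{the least value in } I(\pi) \text{ is 1 if } \pi\cap H=\emptyset, \text{ and 0 otherwise.}\tag{1}$$

### 2.3 The Refinement Problems

A *case* $(p,v)$ consists of an input vector and a required output, all rational. Both of the following problems receive a deep rule base $R$ and $q$ cases.

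- **RS** (*Rule Strength Synthesis*): find strengths for $R$ that satisfy all cases.
- **RRS** (*Reduced Rule Strength Synthesis*): find strengths for the reduction of $R$ that satisfy all cases, and list the flat rules kept.

By Lemma 2.1, a solution of RS yields one of RRS. A solution of RRS remains a solution if we retain just one rule attaining each positive output. Hence both decision problems are in NP. All our lower bounds apply to the decision problems.

A problem is *polynomial on a class* $\mathcal C$ if one polynomial-time algorithm solves every instance with $R\in\mathcal C$. An arbitrary class may be sparse or undecidable. We therefore use the following nonuniform, almost-everywhere form of the Exponential Time Hypothesis [Impagliazzo et al., 2001].

**Nonuniform ETH.** There is a $\delta>0$ such that no algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{\delta m}$ for infinitely many $m$, even given advice of length $2^{\delta m}$ that depends only on $m$.

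## 3 The Graph of an Inference Tree

If an intermediate proposition of a tree has only one rule, substitute that rule into the rule above it. This changes neither RS nor RRS, since the two strengths act only through their product. When we speak of the graph of a tree, we assume that this has been done throughout. Every intermediate proposition then has at least two rules.

**Definitions.** A rule is *terminal* if all its conditions are inputs. The *graph* $G(R)$ has the terminal rules as vertices. Two are adjacent if some derivation contains both. Equivalently, their paths from $x$ diverge at a rule and not at a proposition. Let $\beta$ be the least size of a vertex cover of $G(R)$, and $\omega$ the greatest size of a clique.

A derivation is determined by its terminal rules. These form a clique, and a clique has at most one vertex outside a vertex cover. Therefore

$$M\le N^{\omega}\qquad\text{and}\qquad M\le 2^{\beta}N.\tag{2}$$

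**Example:** In the following trees, each parenthesis is an intermediate proposition with one rule per disjunct.

| Tree | Output | $G(R)$ | $\beta$ | $\omega$ | $M$ |
|---|---|---|---|---|---|
| $A_n$ | $(a_1\vee\dots\vee a_n)\wedge(b_1\vee\dots\vee b_n)$ | $K_{n,n}$ | $n$ | 2 | $n^2$ |
| $B_n$ | $\bigvee_{i\le n}\,[(a_i\vee a_i')\wedge(b_i\vee b_i')]$ | $n$ disjoint 4-cycles | $2n$ | 2 | $4n$ |
| $C_n$ | $\bigwedge_{i\le n}(a_i\vee b_i)$ | $K_{2n}$ minus a perfect matching | $2n-2$ | $n$ | $2^n$ |

The family $A_n$ is the shape studied by Ling and Valtorta. (End of example.)

## 4 Strength Refinement in Deep Trees

Deleting a rule destroys the same derivations as deleting all terminal rules beneath it. We may thus keep every non-terminal rule, and describe a solution by its set of kept terminal rules. Such a set *overshoots* if its output is too large in some case.

A minimum vertex cover is found in one pass over the tree, because the independence number is a sum at each proposition and a maximum at each non-terminal rule. Figure 1 uses this cover.

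```
compute a minimum vertex cover Z of G(R)
for each subset Y of Z
    let X be the set of terminal rules r outside Z
        such that Y ∪ {r} does not overshoot
    if Y ∪ X satisfies all cases, output it and stop
report that no solution exists
```
Figure 1: Refinement of a deep tree

Suppose that $S$ is a solution, and consider $Y=S\cap Z$. By monotonicity $S\setminus Z\subseteq X$, so no output of $Y\cup X$ is too small. A derivation has at most one terminal rule outside $Z$. If it survives in $Y\cup X$, it therefore survives in $Y$ or in some $Y\cup\{\rho\}$ with $\rho\in X$. So no output is too large. Each test costs $O(Nq)$ comparisons, which proves the following.

**Theorem 4.1** *On trees, RS can be solved with $O(2^\beta N^2q)$ operations.*

The next theorem gives a matching source of hardness inside every individual tree.

**Theorem 4.2** *Given a tree and a 3-CNF formula with $m\le\beta/72$ clauses, one can construct in polynomial time $O(N)$ cases with 0/1 values such that RS has a solution if and only if the formula is satisfiable.*

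**Proof:** Given in the Appendix.

## 5 Strength Refinement in Reduced Rule Bases

### 5.1 Refinement by Enumeration

The algorithm of Ling and Valtorta applies to any rule base, once its strengths are rounded down to 0 or 1. Enumerate the derivations by backtracking in topological order, which meets no dead ends. Discard each flat rule that exceeds the output of some case. For each case with positive output, look for a remaining rule that attains it.

**Proposition 5.1** *RRS can be solved with $O(MNq)$ operations.*

### 5.2 Encoding Formulas in Cases

To obtain lower bounds, we read truth values from small parts of a derivation.

**Definitions.** A *view* is a pair $(U,D)$ of sets of non-input propositions. The members of $U$ are its *roots*. An *outcome* of the view is generated like a derivation, except that the process starts with $U$ reached and chooses rules only for propositions in $D$. The number of outcomes is $c(U,D)$. We write $F$ for $\{F\}$ when there is one root.

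A derivation $\pi$ that needs all the roots determines an outcome through its own choices. Call two distinct rules *rivals* if they have the same consequence. For such a $\pi$ and any outcome $\tau$,

$$\pi\text{ has outcome }\tau\iff\pi\text{ contains no rival of a rule of }\tau.\tag{3}$$

The forward direction holds because $\tau\subseteq\pi$. For the converse, follow the generation of $\tau$. Each proposition expanded is needed by $\pi$, and $\pi$ must choose the same rule there.

**Definition.** Take $d$ views, not necessarily distinct, and label the outcomes of each by 0 and 1. A derivation is *admissible* if it needs the roots of all $d$ views. It then has a vector of $d$ labels. The labelled views form a *code with $d$ bits* if every vector in $\{0,1\}^d$ occurs. The code has *width* $Q$ if admissible derivations produce at most $Q$ outcomes in each view.

Every code satisfies $d\le\log M\le N$.

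**Lemma 5.2** *Suppose that a transparent rule base has a code with $d$ bits and width $Q$, and fix $\ell$. Any $\ell$-CNF formula with $d$ variables and $m$ clauses can be translated into at most $1+N+mQ^\ell$ cases with 0/1 values, such that RRS has a solution if and only if the formula is satisfiable. Given the sets $W_\rho$ and the tables of the code, the translation takes time polynomial in $N$, $m$ and $Q$.*

**Proof:** By (1), the cases

$$(e_\emptyset,1),\ (e_{H_1},0),\ \dots,\ (e_{H_t},0)\tag{4}$$

have a solution exactly when some derivation meets every $H_j$. We use two kinds of sets $H_j$.

For each root, take the set of its rules. The derivations meeting all these sets are the admissible ones.

For each clause, consider every way of choosing, for each variable $i$ in the clause, an outcome $\tau_i$ of view $i$ whose label falsifies the literal. Only outcomes of admissible derivations are used, so there are at most $Q^\ell$ choices. For each choice, take the set of all rivals of rules in $\bigcup_i\tau_i$. By (3), an admissible derivation misses this set exactly when it has all the outcomes $\tau_i$.

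Thus a derivation meets all the sets if and only if it is admissible and its labels satisfy the formula. Every label vector occurs, so the lemma follows. □

### 5.3 Existence of Codes

The main technical result is that many derivations always yield a long code of polynomial width, however the intermediate propositions are shared.

**Theorem 5.3** *Let $k\ge1$ be an integer. Every rule base with $M\ge N^{12k^2}$ has a code with $k\lfloor\log N\rfloor$ bits and width $N^2$.*

**Proof:** Given in the Appendix.

In a tree, almost all of the $\log M$ bits can be recovered.

**Theorem 5.4** *Let $0<\epsilon<1$. Every tree has a code with at least $(1-\epsilon)\log M-1$ bits and width $N^{2\lceil2/\epsilon\rceil}$.*

**Proof:** Fix $N$ and $Q=N^{\lceil2/\epsilon\rceil}$. We use induction on $M$, over all trees of size at most $N$. If $M\le Q$, use $\lfloor\log M\rfloor$ copies of the view whose outcomes are the whole derivations.

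Suppose that $M>Q$. Let $c(F)$ count the derivations of the subtree at $F$, with $c(F)=1$ for inputs. Let $c(\rho)$ be the product of $c$ over the conditions of $\rho$. Call a rule *critical* if its consequence has $c>Q$ and all its conditions have $c\le Q$.

Every derivation contains a critical rule, so some critical rule $\rho$ lies in at least $M/N$ derivations. Let $F$ be its consequence. Of the derivations that need $F$, the fraction containing $\rho$ is $c(\rho)/c(F)$. Hence $c(\rho)\ge c(F)/N>Q/N$. Choose a minimal set $U$ of conditions of $\rho$ such that
$$C=\prod_{P\in U}c(P)\ge Q/N.$$
Then $U$ contains no inputs, and $2\le C\le Q^2$.

Form a tree $R'$ by removing the rivals of all rules on the path from $x$ through $\rho$, with their subtrees, and turning the members of $U$ into inputs. A derivation of $R$ needs $U$ exactly when it contains $\rho$. It then consists of a derivation of $R'$ and an independent choice among the $C$ complete expansions of $U$. So $R'$ has $M'$ derivations, where $M/(NC)\le M'<M$.

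Take the code of $R'$ given by induction. Add $\lfloor\log C\rfloor$ bits read from the view that expands $U$ completely. By the independence just noted, this is a code of $R$ of width $Q^2$. Since $NC\ge Q$,
$$\lfloor\log C\rfloor\ge\log(NC)-2\log N\ge(1-\epsilon)\log(NC).$$
The number of bits is therefore at least $(1-\epsilon)\log(M'NC)-1\ge(1-\epsilon)\log M-1$. □

## 6 Necessary and Sufficient Conditions for Reduction to Help

Say that reduction *helps* on a class if RRS is polynomial on it and RS is not. We can now state the main theorem.

**Theorem 6.1** *Assume nonuniform ETH.*

1. *RS is polynomial on a class of trees if and only if $\beta=O(\log N)$ on that class.*
2. *RRS is polynomial on a class of transparent rule bases if and only if $M=N^{O(1)}$ on that class.*

*Consequently, reduction helps on a class of trees if and only if $\log M/\log N$ is bounded and $\beta/\log N$ is unbounded.*

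**Proof:** Sufficiency follows from Theorem 4.1 and Proposition 5.1, without the hypothesis.

Suppose that $\beta/\log N$ is unbounded and RS is polynomial. Take trees in the class along which this ratio tends to infinity, and put $m=\lfloor\beta/72\rfloor$. With the tree as advice, Theorem 4.2 decides formulas with $m$ clauses in time $N^{O(1)}=2^{o(m)}$. This contradicts the hypothesis.

Suppose that $\log M/\log N$ is unbounded and RRS is polynomial. For each $k$, the class contains arbitrarily large rule bases with $M\ge N^{12k^2}$. Put $d=k\lfloor\log N\rfloor$ and $m=\lfloor d/3\rfloor$. A 3-CNF formula with $m$ clauses has at most $d$ variables. Take as advice the rule base, its sets $W_\rho$, and the code of Theorem 5.3. Lemma 5.2 then decides the formula with time and advice at most $N^c$, where $c$ does not depend on $k$. For large $N$ we have $N\le2^{2d/k}\le2^{8m/k}$. Choosing $k>8c/\delta$ contradicts the hypothesis. □

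Transparency cannot simply be dropped from part 2. If all the $a_i$ in $C_n$ are identified, and likewise all the $b_i$, there are $2^n$ derivations but at most three distinct flat rules.

Call a class of trees *hereditary* if, together with $R$, it contains every tree whose graph is isomorphic to an induced subgraph of $G(R)$. Such classes need no hypothesis.

**Theorem 6.2** *Let $\mathcal C$ be a hereditary class of trees.*

1. *If $\beta$ is bounded on $\mathcal C$, then RS is polynomial on $\mathcal C$. Otherwise $\mathcal C$ contains all $A_n$, all $B_n$, or all $C_n$, and RS is NP-complete on $\mathcal C$.*
2. *If $\omega$ is bounded on $\mathcal C$, then RRS is polynomial on $\mathcal C$. Otherwise $\mathcal C$ contains all $C_n$, and RRS is NP-complete on $\mathcal C$.*

**Proof:** The polynomial cases follow from Theorem 4.1, Proposition 5.1 and (2).

Let $\beta$ be unbounded. Lemma 10.2 gives arbitrarily many disjoint pairs $P_1,P_1',\dots,P_\nu,P_\nu'$ of nonadjacent vertices. Any two pairs are completely adjacent or completely nonadjacent, and $P_i$ is adjacent to $P_i'$. Color each $i<j$ by the four adjacencies between $P_i,P_i'$ and $P_j,P_j'$. By Ramsey's theorem, for large $\nu$ there are $2n$ indices on which the color is constant. There are three possibilities.

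- The $P_i$ are mutually adjacent, or the $P_i'$ are. This gives an induced $G(C_n)$.
- That fails, but one of the other two adjacencies is present. Taking one vertex per pair, the first $n$ pairs of one kind and the last $n$ of the other give an induced $G(A_n)$.
- None of the four adjacencies is present. This gives an induced $G(B_n)$.

One possibility occurs for infinitely many $n$, so by heredity $\mathcal C$ contains the whole corresponding family. Theorem 4.2 makes RS NP-hard on each of the three families.

Let $\omega$ be unbounded, and take a clique $\rho_1,\dots,\rho_n$ with $n\ge2$. The consequences of these rules are intermediate propositions whose paths diverge at rules. Each $\rho_i$ therefore has a rival. Choose a terminal rule $\rho_i'$ at or beneath that rival. The $2n$ rules $\rho_i,\rho_i'$ induce $G(C_n)$, so $\mathcal C$ contains all $C_n$. The choices at the $n$ intermediate propositions of $C_n$ form a code with $n$ bits and width 2. Lemma 5.2 now reduces 3-SAT to RRS. □

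Thus, unless P = NP, reduction helps on a hereditary class exactly when $\omega$ is bounded and $\beta$ is not. The family $B_n$ also sharpens the separation of Ling and Valtorta. Deep refinement on $B_n$ is NP-complete, while its reduction has $4n$ rules with two conditions each. Refinement via reduction then takes $O(nq)$ operations, which is linear in the size of the cases.

Where the reduction of a tree is large, we can also identify the exponent of $M$.

**Theorem 6.3** *Let $\log M/\log N$ be unbounded on a class of trees. Suppose that RRS can be solved on this class in time $M^{1-\gamma}(Nq)^{O(1)}$, where $0<\gamma<1$. Then, for every $\ell$ and infinitely many $d$, satisfiability of $\ell$-CNF formulas in $d$ variables can be decided in time $2^{(1-\gamma/2)d}$ with advice of length $2^{o(d)}$.*

**Proof:** Take trees along which $\log M/\log N\to\infty$. Apply Theorem 5.4 with $\epsilon=\gamma/2$, and let $d$ be the number of bits. Then $N=2^{o(d)}$. A formula has $O(d^\ell)$ distinct clauses, so the advice and the instance of Lemma 5.2 have size $2^{o(d)}$. The running time is at most
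$$2^{\,d(1-\gamma)/(1-\gamma/2)+o(d)},$$
and $(1-\gamma)/(1-\gamma/2)<1-\gamma/2$. □

This conclusion would refute the corresponding nonuniform, almost-everywhere form of the Strong Exponential Time Hypothesis [Impagliazzo and Paturi, 2001]. Under that hypothesis, the exponent of $M$ in Proposition 5.1 is optimal on every such class.

## 7 Refinement beyond Rule Deletion

With deep strengths in $[0,1]$, the conditions of Ling and Valtorta for exact reduction fail for MIN, MAX and multiplication. They handle *fixed* real strengths by moving them onto the conditions of rules, and then refine by deletion. We use the same form of rule for *unknown* real strengths.

A *weighted copy* of the flat rule of $\pi$ has weights $w_a\in[0,1]$ and value $\min_{a\in I(\pi)}w_ap_a$ on the input $p$. The problem **WRS** (*Weighted Rule Synthesis*) asks for a finite set of weighted copies whose maximum satisfies all cases. Several copies of one rule are allowed.

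**Theorem 7.1**

1. *If some strengths in $[0,1]$ make the deep rule base satisfy the cases, then WRS has a solution.*
2. *WRS can be solved with $O(MNq^2)$ arithmetic operations, using at most $q$ copies.*
3. *Under nonuniform ETH, WRS is polynomial on a class of transparent rule bases if and only if $M=N^{O(1)}$ on that class.*

**Proof:** (1) For a derivation $\pi$, let $w_a$ be the least product of strengths along a path in $\pi$ from $x$ to $a$. Multiplication by a strength distributes over MIN, so the rules of $\pi$ alone compute $\min_a w_ap_a$. As in Lemma 2.1, the deep output is the maximum of these values over $\pi$.

(2) Consider each derivation $\pi$ and each case $(p,v)$ such that $0<v\le p_a$ for all $a\in I(\pi)$. Form the copy with weights $w_a=v/p_a$, which attains $v$ on $p$. Accept it if it exceeds the output of no case. If every case with positive output receives an accepted copy, one copy per such case is a solution.

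Conversely, take any solution and a case $(p,v)$ with $v>0$. Some copy, with weights $w'$, attains $v$. Then $w_a'p_a\ge v$ for each of its conditions $a$, so $p_a\ge v$ and $v/p_a\le w_a'$. The algorithm therefore forms a copy of the same rule with weights at most $w'$, and accepts it.

(3) A solution for the cases (4) contains a copy with value 1 on $e_\emptyset$, and all weights of this copy are 1. So WRS and RRS agree on these cases, and the proof of Theorem 6.1 applies. □

## 8 Related Work

The closest work is [Ling and Valtorta, 1995], together with the hardness results of [Valtorta, 1991]. The model, the separation on $A_n$, the method of Proposition 5.1, and the use of weights on conditions come from those papers. A similar separation by change of representation appears for $k$-term DNF in [Pitt and Valiant, 1988].

Flat refinement with MAX is a system of fuzzy relational equations. The method of computing an extremal candidate and testing it, used in all three algorithms here, goes back to [Sanchez, 1976]. Inconsistent systems are treated in [Baaj, 2023]. In that literature the flat system is given explicitly. Hardness results for theory revision and rule selection appear in [Greiner, 1999], [Kolaitis et al., 2019] and [Si et al., 2019]. Our derivations are solution subgraphs of and/or graphs, whose minimum-cost problem is studied in [Dantas da Silva et al., 2012]. We know of no earlier classification of either refinement problem over all classes of trees.

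The aim of proving a lower bound for every class of structures follows work on constraint satisfaction [Grohe, 2007, Marx, 2010]. Several tools are also borrowed. The graph $G(R)$ is a form of the co-occurrence graph of a read-once formula [Karchmer et al., 1993]. The Ramsey argument for large matchings is standard [Dabrowski et al., 2013]. Packing variables into blocks with polynomially many values is used in [Pătraşcu and Williams, 2010]. The extraction of a product in Theorem 5.4 resembles decompositions of monotone circuits [Valiant, 1980].

## 9 Conclusions

For MIN/MAX trees with 0/1 strengths, the cost of deep refinement is governed by $\beta$, and the cost of refinement via reduction by $M$. Under nonuniform ETH these two parameters decide, for every class of trees, whether reduction is unnecessary, helpful or insufficient. Both are easy to compute from the tree before any cases are collected.

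Three questions remain open. We have not classified deep refinement when intermediate propositions are shared. We have not shown that the exponent in Theorem 6.3 is optimal beyond trees. Finally, rule bases that are not transparent require a parameter other than $M$.

## 10 Appendix

### Proof of Theorem 4.2

We may assume $m\ge1$, so $\beta>0$. Given strengths, call a terminal rule *live* if it belongs to a surviving derivation. We first prove two lemmas.

**Lemma 10.1** *For a nonempty clique of $G(R)$, a single 0/1 case expresses that not all its members are live. For a nonempty independent set, a single 0/1 case expresses that some member is live.*

**Proof:** Let $K$ be the set. Let $T$ consist of the rules on the paths from $x$ to members of $K$, including those members. Let $H$ consist of the rules outside $T$ that are rivals of rules in $T$. By (1), the output on $e_H$ is 1 if some surviving derivation avoids $H$, and is 0 otherwise.

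If $K$ is a clique, its paths diverge only at rules. A derivation then avoids $H$ exactly when it contains $K$. If such a derivation survives, all members of $K$ are live. Conversely, if all are live, every rule of $T$ is kept, and each intermediate condition of these rules has a surviving derivation of its subtree. These pieces combine into a surviving derivation containing $K$. So the case $(e_H,0)$ works.

If $K$ is independent, its paths diverge only at propositions. A derivation avoiding $H$ follows one of these paths to its end, and so contains a member of $K$. Conversely, a derivation containing a member follows that member's path, and cannot enter another of the paths after the two diverge. It therefore avoids $H$. So the case $(e_H,1)$ works. □

**Lemma 10.2** *If $\beta>0$, there are disjoint pairs $P_1,P_1',\dots,P_\nu,P_\nu'$ of terminal rules, with $\nu\ge\beta/12$, that have the following properties and can be found in polynomial time.*

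1. *The two rules in a pair are nonadjacent and have the same neighbors.*
2. *The rules of $P_i$ are adjacent to those of $P_i'$.*
3. *If one rule is deleted from each pair and nothing else is deleted, every kept terminal rule is live.*

**Proof:** A *fork* is a rule with at least two intermediate conditions. One exists because $\beta>0$. Put two non-input propositions in the same *block* if the path between them contains no fork. Assign each rule to the block of its consequence. The top proposition of a block is $x$ or a condition of a fork.

A terminal rule is adjacent to no terminal rule beneath the top of its own block, since its path from that top contains no fork. Its adjacency to any other terminal rule depends only on the block. Hence the terminal rules of one block are nonadjacent and have the same neighbors.

Call a block *lowest* if no fork belongs to it, and let $b$ be the number of lowest blocks. The top of a lowest block is intermediate and has at least two rules, so the block has at least two terminal rules. Every other block has at least two blocks directly beneath it. There are therefore fewer than $2b$ blocks.

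Within each block, group the terminal rules into pairs, with at most one rule left over. Choose a maximal matching in the adjacency graph of these pairs, and let its edges be $P_iP_i'$ for $i\le\nu$. Properties 1 and 2 hold.

We claim that $b\le4\nu$. At most $2\nu$ lowest blocks contain a matched pair. Call the other lowest blocks *idle*. By maximality, no two idle blocks are adjacent. For an idle block $L$, let $f(L)$ be the fork directly above it, and choose a lowest block $L^*$ under a different condition of $f(L)$. The block $L^*$ is adjacent to $L$, so it is not idle.

Suppose that $L_1^*=L_2^*$ for distinct idle blocks. Both forks lie on the path to this block, so we may assume that $f(L_2)$ equals $f(L_1)$ or lies beneath it. Since $L_1$ is lowest, $L_1$ and $L_2$ then lie under different conditions of $f(L_1)$. They are adjacent, a contradiction. Thus $L\mapsto L^*$ is injective, there are at most $2\nu$ idle blocks, and the claim follows.

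The $4\nu$ rules in matched pairs, together with the fewer than $2b\le8\nu$ leftover rules, cover all edges of $G(R)$. Hence $\beta\le12\nu$.

For property 3, every lowest block retains a terminal rule, and every other block retains a fork. By induction from the bottom, the top of each block has a surviving derivation of its subtree. Now take the path from $x$ to a kept terminal rule. Every intermediate condition hanging off this path is the top of a block. The path therefore extends to a surviving derivation. □

We now construct the cases. Write $P_i=\{\rho_i^0,\rho_i^1\}$ and $P_i'=\{\sigma_i^0,\sigma_i^1\}$. Using Lemma 10.1, require for each $i$ that:

- some rule of $P_i$ is live, and some rule of $P_i'$ is live;
- $\rho_i^0$ and $\sigma_i^1$ are not both live;
- $\rho_i^1$ and $\sigma_i^0$ are not both live.

These requirements hold exactly when there is a bit $z_i$ such that the live rules among the four are $\rho_i^{z_i}$ and $\sigma_i^{z_i}$.

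Call a set $K$ of indices *homogeneous* if the pairs $P_i$, $i\in K$, are mutually adjacent or mutually nonadjacent. One further case can exclude any given assignment $(a_i)_{i\in K}$ to the bits of a homogeneous set. If the pairs are adjacent, require that not all $\rho_i^{a_i}$ are live. If they are nonadjacent, require that some $\rho_i^{1-a_i}$ is live.

Any two indices are homogeneous, so two cases can force any two bits to be equal. Any six indices contain a homogeneous triple, because the Ramsey number $R(3,3)$ is 6. Since $\nu\ge\beta/12\ge6m$, each clause can be given its own homogeneous triple, with one bit for each occurrence of a variable. Exclude the falsifying assignment of each triple, and equate successive occurrences of each variable. There are $O(N)$ cases in all.

The bits of any solution give a satisfying assignment. Conversely, given a satisfying assignment, set the bits accordingly, with unused bits 0. Delete exactly the rules $\rho_i^{1-z_i}$ and $\sigma_i^{1-z_i}$. By property 3 of Lemma 10.2, all cases are satisfied. □

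### Proof of Theorem 5.3

We use the lemma of [Sauer, 1972] and [Shelah, 1972]: a subset of $\{0,1\}^E$ with more than $\sum_{j<d}\binom Ej$ members takes all $2^d$ values on some $d$ coordinates.

**Lemma 10.3** *Let $J\subseteq X_1\times\dots\times X_w$, where the $X_i$ are finite, $1\le w\le d$, and $|J|\ge2^{12d}$. There are $d$ Boolean functions, each depending on a single coordinate, that together take all $2^d$ values on $J$.*

**Proof:** Put $J_w=J$. Given a set $J_i$ of tuples of length $i$, classify their prefixes of length $i-1$ by the integer $e$ such that the number of extensions in $J_i$ lies in $[2^e,2^{e+1})$. Since $\sum_{e\ge0}2^{-e-1}=1$, some class $e_i$ accounts for at least $2^{-e_i-1}|J_i|$ tuples. Let $J_{i-1}$ be this class of prefixes. Then $|J_{i-1}|\ge|J_i|/4^{e_i+1}$. As $|J_0|=1$, the sum $E=\sum_ie_i$ satisfies
$$E\ge6d-w\ge5d.$$

Give each element of $X_i$ an independent uniform label in $\{0,1\}^{e_i}$, independently for the different $i$. Fix a target in $\{0,1\}^E$, and try to build a tuple with these labels from left to right. A prefix in $J_{i-1}$ has at least $2^{e_i}$ extensions in $J_i$. Given the labels on earlier coordinates, one of them has the required label with probability at least
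$$1-(1-2^{-e_i})^{2^{e_i}}\ge1/2.$$
Each target thus occurs with probability at least $2^{-w}$. So for some labelling, $J$ produces at least $2^{E-d}$ vectors.

If no $d$ of the $E$ bits took all values, we would have
$$2^{E-d}\le\sum_{j<d}\binom Ej\le2^d\sum_{j=0}^E\binom Ej2^{-j}=2^d(3/2)^E.$$
This says that $(4/3)^E\le4^d$, which is false because $E\ge5d$ and $(4/3)^5>4$. □

Put $d=k\lfloor\log N\rfloor$. List the non-input propositions as $F_1,\dots,F_n$, with the consequence of each rule before its non-input conditions. Let $V_1$ be the set of all of them, and define
$$V_{i+1}=\{F\in V_i:\ c(F,V_i)>N^2\}.$$
The last member $F$ of a nonempty $V_i$ has $c(F,V_i)\le N$, so these sets shrink strictly. Let $V_h$ be the last nonempty one.

Each $V_i$ is closed upward: if it contains a condition of a rule, it contains the consequence. To see this by induction, let $F'\in V_{i+1}$ be a condition of a rule for $F$. Then $F\in V_i$. Through this rule, each outcome of $(F',V_i)$ extends to an outcome of $(F,V_i)$ from which it can be recovered. So $c(F,V_i)\ge c(F',V_i)>N^2$, and $F\in V_{i+1}$. In particular, $x\in V_h$.

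**Case 1: $h>k$.** We find $k$ views in series, using the following claim.

*For each $F\in V_{i+1}$, there is a later proposition $F_t\in V_i$ such that the view $(F,\,V_i\cap\{F_1,\dots,F_{t-1}\})$ has at most $N^2$ outcomes, at least $N$ of which reach $F_t$.*

Let $c_t=c(F,V_i\cap\{F_1,\dots,F_t\})$, so that $c_0=1$ and $c_n>N^2$. Let $u_t$ be the number of outcomes counted by $c_{t-1}$ that reach $F_t$, and let $r_t$ be the number of rules of $F_t$. Then $c_t=c_{t-1}+u_t(r_t-1)$ if $F_t\in V_i$, and $c_t=c_{t-1}$ otherwise.

Let $s$ be the first index with $c_s>N^2$. If $u_t<N$ for all $t\le s$ with $F_t\in V_i$, then $c_s\le1+(N-1)N\le N^2$, a contradiction. So some such $t$ has $u_t\ge N$ and $c_{t-1}\le N^2$. Since this view has at least two outcomes, $F$ precedes $F_t$. The claim is proved.

Start from $G_0=x\in V_{k+1}$ and apply the claim $k$ times. We obtain propositions $G_j\in V_{k+1-j}$ and $k$ views, where view $j$ has root $G_{j-1}$ and at least $N$ outcomes reaching $G_j$. View $j$ expands only propositions listed from $G_{j-1}$ up to, but not including, $G_j$. Outcomes of different views therefore never conflict.

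Select, for each $j$, any outcome of view $j$ that reaches $G_j$. The selected outcomes extend to a derivation, which needs every $G_j$ by induction on $j$. Label view $j$ with $\lfloor\log N\rfloor$ bits, so that its outcomes reaching $G_j$ take all values. Using one copy of the view for each bit gives the required code.

**Case 2: $h\le k$.** We find views in parallel. Since $c(x,V_{h+1})=1$ and $c(x,V_1)=M$, some $i$ satisfies
$$\frac{c(x,V_i)}{c(x,V_{i+1})}\ge M^{1/h}\ge N^{12k}\ge2^{12d}.$$
Each outcome of $(x,V_i)$ extends exactly one outcome of $(x,V_{i+1})$. So some outcome $\tau$ of $(x,V_{i+1})$ has at least $2^{12d}$ extensions.

As long as $\tau$ reaches an unexpanded proposition of $V_i\setminus V_{i+1}$ that has only one rule, add that rule to $\tau$. Every extension contains the added rules. By upward closure, their conditions lie outside $V_{i+1}$. Let $U$ be the set of propositions of $V_i$ that are now reached but unexpanded. Each lies outside $V_{i+1}$, has at least two rules, and is needed by every derivation containing $\tau$.

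If $|U|\ge d$, take the views $(F,\{F\})$ for $d$ members $F$ of $U$, and give each a nonconstant labelling. The rules at these propositions can be chosen independently in a derivation containing $\tau$. This is a code with $d$ bits and width $N$.

If $|U|<d$, take the views $(F,V_i)$ for $F\in U$. Each has at most $N^2$ outcomes, because $F\notin V_{i+1}$. Let $J$ be the set of tuples of their outcomes, over all derivations containing $\tau$. Each extension of $\tau$ is the union of $\tau$ and the outcomes in one such tuple, so $|J|\ge2^{12d}$. Lemma 10.3 supplies $d$ Boolean labellings, each of a single view, that together take all values. They form a code with $d$ bits and width $N^2$. □
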